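# Constrained Reinforcement Learning via Low-Rank Dissipation: How Many Virtual Variables Does a Saddle Flow Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipative saddle flows solve constrained reinforcement learning (C-RL) problems by attaching a virtual copy to every primal and dual variable. We determine how far this augmentation can be reduced. With equal step sizes, a problem with $|\mathcal S|$ states and $I$ constraints can require $|\mathcal S|+I-1$ virtual variables, and this number always suffices. If the dual step sizes are multiplied by independent random constants, a single virtual scalar suffices almost surely. This holds for every smooth convex-concave problem with a saddle point, and also with sampled gradients. We then find the cost in time. On bilinear problems with $m$ dual variables, $k$ virtual variables slow convergence by a factor of at most $m^{1+2/k}/k$, up to logarithms. A matching lower bound holds for every model-free design whose step sizes have bounded ratios.

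## I. Introduction

In occupancy measure space, C-RL is a linear program [1]. Its Lagrangian is bilinear, so gradient descent-ascent may oscillate forever. Zheng, You and Mallada [2] remove the oscillation with the augmentation of [3], which ties each variable to a virtual copy. The resulting algorithm is model-free and needs no averaging. It carries $|\mathcal S||\mathcal A|+|\mathcal S|+I$ virtual variables.

Later developments of the method also copy every variable [4], [5]. The closest work with fewer copies is that of Holding and Lestas [6]. They show that limiting motions of saddle flows obey linear equations, and that auxiliary variables on one side suffice. For a bilinear function, their condition requires as many auxiliary variables as that side has dimensions. Penalty terms can also stop the oscillation [7], but they change the gradients that must be sampled.

This paper asks how many virtual variables are needed, and how much time is lost by using fewer. The obstruction is that $k$ virtual variables cannot damp $k+1$ modes of equal frequency, as in the Hautus test [8]. Random step sizes separate the frequencies of any given problem, after which one virtual scalar damps them all. Our main result is the trade-off $m^{1+2/k}/k$. Up to logarithms, one virtual variable costs a factor $m^3$, two cost $m^2$, and $\log m$ cost $m$.

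Several ideas come from other fields. The separation of frequencies adapts Minami's estimate for random Schrödinger operators [9], following the proof of Combes, Germinet and Klein [10]. Testing observability on frequency windows follows [11], and the column-distance argument follows [12]. The exponent $2/k$ reflects the $\chi^2_k$ law of resonance widths [13]. A cubic relaxation time is also known for harmonic chains damped at their ends [14].

*Notation:* $\mathrm{Id}$ is the identity, $N_{\mathcal Z}$ is the normal cone, and $\mathrm{ri}$ is the relative interior. The letters $c,K$ denote positive absolute constants that may change between lines. A subscript indicates dependence on a parameter.

## II. Problem Formulation

Consider a constrained Markov decision process (CMDP) with kernel $P$, discount $\gamma$, initial law $q$, reward $r$ with values in $[0,1]$, and constraint functions $g^i$ with values in $[-1,1]$ and thresholds $h^i$. Let $x=\lambda$ be the occupancy measure and $y=(v,\mu)$ the multipliers. The Lagrangian is

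$$
L(x,y)=-\langle r,\lambda\rangle-\sum_{i=1}^I\mu_i\big(\langle g^i,\lambda\rangle-h^i\big)+\Big\langle v,\sum_a(\mathrm{Id}-\gamma P_a^\top)\lambda_a-(1-\gamma)q\Big\rangle .
$$

It is minimized over the simplex $\mathcal K=\Delta$ and maximized over $\mathcal V=\mathbb R^{\mathcal S}\times\mathbb R^I_{\ge0}$. If the CMDP is feasible, saddle points exist and their $\lambda$-components are optimal. This is an instance of the following setting, with $m=|\mathcal S|+I$.

**Assumption 1.** The sets $\mathcal K\subseteq\mathbb R^n$ and $\mathcal V\subseteq\mathbb R^m$ are closed and convex. The function $L$ has Lipschitz gradient, is convex-concave on $\mathcal Z=\mathcal K\times\mathcal V$, and has a saddle point there.

A *design of order $k$* consists of:

- a positive diagonal matrix $T=\operatorname{diag}(T_x,T_y)$ of time constants (inverse step sizes);
- a block diagonal matrix $C=\operatorname{diag}(C_x,C_y)$ with $k_x+k_y=k$ rows;
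- a number $\rho>0$.

Write $z=(x,y)$ and $F=(\nabla_xL,-\nabla_yL)$. The projected saddle flow of

$$L(x,y)+\tfrac1{2\rho}\|C_xx-w_x\|^2-\tfrac1{2\rho}\|C_yy-w_y\|^2$$

is

$$
T\dot z\in-F(z)-\tfrac1\rho C^\top(Cz-w)-N_{\mathcal Z}(z),\qquad \dot w=\tfrac1\rho(Cz-w). \tag{1}
$$

The dynamics of [2] correspond to $T=C=\mathrm{Id}$. By maximal monotone operator theory [15], (1) has unique Lipschitz solutions and is nonexpansive in the norm $\|(z,w)\|_T^2=z^\top Tz+\|w\|^2$. Its equilibria are the points $(z^*,Cz^*)$ with $z^*$ a saddle point.

## III. Key Insight from Undamped Modes

We start with a CMDP whose modes all have the same frequency.

**Proposition 1.** *Let $|\mathcal S|\ge2$ and $1\le I\le|\mathcal S|(|\mathcal A|-1)$. There is a CMDP satisfying Slater's condition on which every design with $T=\mathrm{Id}$ and $k<|\mathcal S|+I-1$ has a periodic orbit with nonconstant $\lambda$. Conversely, one design with $T=\mathrm{Id}$ and $k=|\mathcal S|+I-1$ converges on every feasible CMDP of these dimensions.*

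*Proof:* Let $q$ and every $P(\cdot|s,a)$ be uniform. Choose orthogonal $g^1,\dots,g^I$, each with squared norm $|\mathcal A|$ and with zero sum over the actions at every state. Real Fourier vectors on $\mathbb Z_{|\mathcal S|}\times\mathbb Z_{|\mathcal A|}$ achieve this with entries bounded by $\sqrt{2/|\mathcal S|}\le1$.

Set $h=0$ and $r=\frac12-\frac1{2I}\sum_ig^i$. Let $x^*$ be uniform and $y^*=(0,\frac1{2I}\mathbf 1)$. For small $\varepsilon>0$, the point $x^*+\varepsilon\sum_ig^i$ is strictly feasible. On $\mathcal Z$,

$$L=-\tfrac12+(y-y^*)^\top B(x-x^*),$$

where $B$ maps $d\in\mathbf 1^\perp$ to $\big((\sum_ad(s,a))_s,\,(-\langle g^i,d\rangle)_i\big)$.

Put $\omega=\sqrt{|\mathcal A|}$. Then $BB^\top=\omega^2\mathrm{Id}$ on $(\mathbf 1,0)^\perp$, which has dimension $|\mathcal S|+I-1>k$. This space therefore contains $b\ne0$ with $C_yb=0$ and $C_xB^\top b=0$. For small $b$,

$$x=x^*-\omega^{-1}B^\top b\sin\omega t,\qquad y=y^*+b\cos\omega t,\qquad w=Cz^*$$

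solves (1). The converse is proved in Appendix B. ∎

No other fixed $T$ avoids this obstruction on general problems. For $n=m$, the same argument applied to $L=y^\top T_y^{1/2}T_x^{1/2}x$ forces $k\ge m$. We therefore choose the design at random, once and without looking at $L$:

$$
T_x=\mathrm{Id},\qquad k_x=0,\qquad T_y=\operatorname{diag}(e^{u_1},\dots,e^{u_m}),\qquad C_y=GT_y^{1/2}. \tag{2}
$$

Here the $u_i$ are uniform on $[0,1]$, the entries of $G\in\mathbb R^{k\times m}$ are $N(0,1/m)$, and all are independent.

**Theorem 2.** *Let Assumption 1 hold, and fix $k\ge1$ and $\rho>0$. For almost every design (2), every trajectory of (1) converges to an equilibrium.*

*Proof:* See Appendix B.

To measure speed, take $L=y^\top Bx$ without constraints. The *halving time* $t_{1/2}$ is the least time by which every trajectory has halved its $\|\cdot\|_T$-distance to the set of equilibria.

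Let $\sigma$ be the smallest nonzero singular value of $B$. For the full augmentation $T=C=\mathrm{Id}$, a $2\times2$ eigenvalue computation gives a mode with decay rate $\rho^{-1}\big(1-\operatorname{Re}\sqrt{1-\rho^2\sigma^2/4}\big)$. Its halving time is thus at least $c\big(\rho+\frac1{\rho\sigma^2}\big)$. The next theorem bounds the slowdown relative to this baseline.

**Theorem 3.** *Let $m\ge3$, $1\le k\le m$ and $1/m\le p\le1/2$. For every nonzero $B\in\mathbb R^{m\times n}$, with probability at least $1-p$ the design (2) satisfies*

$$
t_{1/2}\le K\Big(\rho+\frac1{\rho\sigma^2}\Big)\,\frac mk\Big(\frac mp\Big)^{2/k}\log^5m. \tag{3}
$$

*Proof:* See Appendix C.

The bound does not depend on $n$ or on the largest singular value of $B$. Its dependence on $m$ and $k$ is optimal up to the logarithms, even if virtual variables are allowed on both sides.

**Theorem 4.** *Let $\kappa\ge1$ and $n\ge m\ge k\ge1$. Consider any probability distribution on designs of order $k$ with time constants in $[1/\kappa,\kappa]$ and arbitrary $C$ and $\rho$. There is a nonzero $B\in\mathbb R^{m\times n}$, with all nonzero singular values in $[1/2,1]$, such that with probability at least $0.9$,*

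$$t_{1/2}\ge c_\kappa\,\frac{m^{1+2/k}}k .$$

*Proof:* See Appendix D.

## IV. Stochastic Approximation for C-RL

We now replace $F$ by a sampled gradient. Let $\operatorname{proj}$ be the projection onto $\mathcal Z$ in the metric $T$, and consider

$$
\begin{aligned}
z^{j+1}&=\operatorname{proj}\Big[z^j-\alpha_jT^{-1}\big(F(z^j)+\zeta^j+\tfrac1\rho C^\top(Cz^j-w^j)\big)\Big],\\
w^{j+1}&=w^j+\tfrac{\alpha_j}\rho(Cz^j-w^j).
\end{aligned}\tag{4}
$$

**Assumption 2.** The steps are positive and deterministic, with $\sum\alpha_j=\infty$ and $\sum\alpha_j^2<\infty$. Given the design and the past, $\zeta^j$ has mean zero and second moment at most a constant times $1+\|z^j\|^2$.

**Theorem 5.** *Under Assumptions 1 and 2, with the design (2) and any $k\ge1$, the iterates $z^j$ of (4) converge almost surely to a saddle point.*

*Proof:* See Appendix E.

The generative-model estimator of [2], with a fixed sampling law of full support, satisfies the noise condition. Hence one virtual scalar makes $\lambda^j$ converge to an optimal occupancy measure of any feasible CMDP. The induced policies converge at every state to which the limit gives positive mass. Neither Slater's condition nor uniqueness is required.

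## V. Examples

Both bounds on the halving time apply to C-RL.

*Nondegenerate CMDPs.* Suppose the saddle point is unique up to adding a constant to $v$. By the Goldman–Tucker theorem it is strictly complementary. Use the design (2), so that the flow converges and $Cz-w\to0$.

Near the limit, each multiplier of a slack constraint decreases at a speed bounded away from zero for as long as it is positive. The same holds for the total mass of $\lambda$ outside the optimal support. After a finite time, (1) is therefore the unconstrained flow of the constraint matrix restricted to the optimal face. The proof of Theorem 3 is unchanged when some dual coordinates are frozen. If the restricted matrix is nonzero, (3) thus governs the rest of the trajectory, with $m=|\mathcal S|+I$.

*A slow CMDP.* Given $B\in\mathbb R^{I\times I}$ with $\|B\|\le1$, take one state, $h=0$, and $2I+1$ actions. For the actions $(j,\pm)$, set

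$$g^i(j,\pm)=\mp B_{ij}/\sqrt2,\qquad r=\tfrac12-\tfrac1{4I}\textstyle\sum_ig^i .$$

The last action has $r=0$ and all $g^i=1$, so Slater's condition holds.

The uniform law on the first $2I$ actions and $\mu^*=\frac1{4I}\mathbf 1$ form a saddle point, at which the last action is strictly suboptimal. Nearby trajectories that start without this action never use it. They follow the flow of $(\mu-\mu^*)^\top Bx'$, where $x'_j=(\lambda_{j,+}-\lambda_{j,-})/\sqrt2$, together with coordinates on which $L$ does not depend. Such coordinates do not affect the proof of Theorem 4.

Hence, for $k\le I$, every random design as in Theorem 4 with $T_x=\mathrm{Id}$ has local halving time at least $c_\kappa I^{1+2/k}/k$ on some CMDP, with probability at least $0.9$.

## VI. Conclusion

With equal step sizes, the augmentation of [2] can be reduced to $|\mathcal S|+I-1$ variables and no further. With random step sizes it can be reduced to one. The optimal model-free slowdown with $k$ variables is $m^{1+2/k}/k$, up to a factor $\log^5m$. The convergence results are global, while the time bounds for CMDPs are local. Each virtual variable in (2) reads a weighted sum of all multipliers, so a distributed implementation needs $k$ global sums per step.

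## Appendix

### A. Separation of frequencies

Let $H$ be a positive semidefinite form on a subspace of $\mathbb R^m$. Let $\omega_1^2\le\omega_2^2\le\cdots$ be its positive eigenvalues relative to the form $y^\top T_yy$, with $T_y$ as in (2). Put $\theta_l=\log\omega_l^2$.

**Lemma 6.** *For nonincreasing $f_1,\dots,f_j:[0,\infty)\to[0,\infty]$,*

$$
\int_{\mathbb R}\mathbb E\sum_{l_1,\dots,l_j\ \mathrm{distinct}}\ \prod_{a=1}^jf_a(|\theta_{l_a}-\theta|)\,d\theta\le\prod_{a=1}^j\Big(2m\int_0^\infty f_a\Big).
$$

*Consequently,*

$$
\Pr(\text{some interval of length }s\text{ contains }j\text{ of the }\theta_l)\le s^{-1}(2ems/j)^j, \tag{5}
$$

*and the $\theta_l$ are almost surely distinct.*

*Proof:* By the min-max principle, each $\theta_l$ is Lipschitz in $u$ and nonincreasing in each $u_i$. Also $\theta_l(u+s\mathbf 1)=\theta_l(u)-s$. Hence $\sum_i|\partial_i\theta_l|=1$ almost everywhere.

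Changing $u_i$ changes $H-e^\theta T_y$ by a semidefinite form of rank at most one. So $\#\{l:\theta_l>\theta\}$ changes by at most one, in the same direction for every $\theta$. Thus the number $N(W)$ of points in an interval $W$ changes by at most one. Moreover, the ranges swept by the $\theta_l$ as $u_i$ crosses $[0,1]$ have disjoint interiors. It follows that

$$N(W)=\sum_iX_i,\qquad X_i=\sum_l\mathbf 1_W(\theta_l)|\partial_i\theta_l|,\qquad\int_0^1X_i\,du_i\le|W|.$$

Define $\Phi(W_1,\dots,W_j)=\mathbb E\prod_a(N(W_a)-a+1)_+$, and expand its first factor as $\sum_iX_i$. In the $i$th term, bound each later $N(W_a)-1$ by the count obtained after resampling $u_i$ independently. Integrating over $u_i$ gives

$$\Phi(W_1,\dots,W_j)\le m|W_1|\,\Phi(W_2,\dots,W_j)\le\dots\le\mathbb EN(W_j)\prod_{a<j}m|W_a|.$$

Take $W_1\subseteq\dots\subseteq W_j$ centered at $\theta$. Then $\Phi$ is the expected number of distinct tuples with $\theta_{l_a}\in W_a$, and $\int N(W_j)\,d\theta\le m|W_j|$. This proves the first claim for indicators. Symmetry and the layer-cake formula give the general case.

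For (5), take $f_a=\mathbf 1_{[0,s]}$. On the event in question, the integrated sum is at least $s\,j!$, so Markov's inequality applies. Taking $j=2$ and $s\to0$ gives distinctness. ∎

### B. Proof of Theorem 2

We need a version of the linearity of limiting motions [6] in which the linear system does not depend on the design.

**Lemma 7.** *Under Assumption 1, there are a saddle point $z^*$, subspaces $E_x,E_y$ and a linear map $B:E_x\to E_y$ with the following property. For any design with $T_x=\mathrm{Id}$, the limit set of any trajectory contains a bounded trajectory along which $z-z^*\in E_x\times E_y$, $Cz=w$ is constant, and*

$$\dot x=-B^\top(y-y^*),\qquad \Pi\, T_y\dot y=B(x-x^*). \tag{6}$$

*Here $\Pi$ is the orthogonal projection onto $E_y$. If $y$ is constant along this trajectory, the original trajectory converges to an equilibrium.*

*Proof:* Choose $z^*$ in the relative interior of the saddle set, and normalize $L(z^*)=0$. Let

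$$X_0=\{x\in\mathcal K:L(x,y^*)=0\},\qquad Y_0=\{y\in\mathcal V:L(x^*,y)=0\}.$$

These are convex, being sets of minimizers and maximizers. Let $X_1,Y_1$ be their faces with $x^*\in\operatorname{ri}X_1$ and $y^*\in\operatorname{ri}Y_1$, and let $E_x,E_y$ be the parallel subspaces. By the choice of $z^*$, every saddle point lies in $X_1\times Y_1$.

*The function $L$ is bilinear on $X_1\times Y_1$.* For $b\in E_y$, the function

$$x\mapsto\langle\nabla_yL(x,y^*),b\rangle=\lim_{\varepsilon\downarrow0}L(x,y^*+\varepsilon b)/\varepsilon$$

is convex on $X_1$ and vanishes at $x^*$. The same holds for $-b$, so it is affine and equals $b^\top B(x-x^*)$ for a linear map $B$. Concavity in $y$ gives $L\le(y-y^*)^\top B(x-x^*)$ on $X_1\times Y_1$. Exchanging roles gives $L\ge(y-y^*)^\top B'(x-x^*)$ for some $B'$. A bilinear form that is nonnegative near the origin vanishes, so $B=B'$.

*Limiting motions.* Let $\nu\in N_{\mathcal Z}(z)$ be the normal vector selected in (1). For every $z'\in\mathcal Z$,

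$$
\tfrac12\tfrac d{dt}\|(z,w)-(z',Cz')\|_T^2\le-[L(x,y')-L(x',y)]-\langle\nu,z-z'\rangle-\tfrac1\rho\|Cz-w\|^2. \tag{7}
$$

For $z'=z^*$, all three subtracted terms are nonnegative. The trajectory is therefore bounded, and the three terms vanish along trajectories in its limit set. On these, $z\in X_0\times Y_0$ and $Cz=w$ is constant. Also $\langle\nu,z-z^*\rangle=0$, so $\nu\in N_{\mathcal Z}(z^*)$, and hence $\nu\perp E_x\times E_y$.

Take a weak limit point of the time-averaged occupation measures of the original trajectory. Its support is a forward invariant subset of the limit set. By averaging (7) and applying Jensen's inequality, the $z$-component of its barycenter is a saddle point, so it lies in the face $X_1\times Y_1$. A barycenter lies in the relative interior of the convex hull of the support. Thus $z\in X_1\times Y_1$ on the whole support. Projecting (1) onto $E_x\times E_y$ along a trajectory in the support gives (6).

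If $y$ is constant, then $\dot x$ is constant, and it is zero by boundedness. The limit set then contains an equilibrium, and nonexpansiveness forces convergence to it. ∎

Now use the design (2). Differentiating (6) gives $\Pi T_y\ddot y=-BB^\top(y-y^*)$. Its bounded solutions are

$$y(t)=\text{const}+\sum_l(a_l\cos\omega_lt+b_l\sin\omega_lt)\,\phi_l,$$

where the $\phi_l$ are generalized eigenvectors that depend only on the problem and on $u$. Almost surely the $\omega_l$ are distinct, by Lemma 6. Almost surely every $C_y\phi_l$ is nonzero, since $G$ is independent of $u$. On this event, constancy of $C_yy$ forces $a_l=b_l=0$. This proves Theorem 2. ∎

For the converse in Proposition 1, take $k_x=0$ and $\ker C_y=\operatorname{span}\{(\mathbf 1,0)\}$. Along the trajectory of Lemma 7, $C_yy$ is constant and $\frac d{dt}\sum_sv(s)=\langle\mathbf 1,\nabla_vL\rangle=0$. Hence $y$ is constant. ∎

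### C. Proof of Theorem 3

In the coordinates $Z=(T^{1/2}z,w)$, the bilinear flow is $\dot Z=-MZ$, with

$$M=\Omega+Q^\top Q,\qquad Q=\rho^{-1/2}[\,CT^{-1/2},\ -\mathrm{Id}\,].$$

Here $\Omega(x,y,w)=(\tilde B^\top y,-\tilde Bx,0)$ and $\tilde B=T_y^{-1/2}BT_x^{-1/2}$. Since $\ker M=\ker\Omega\cap\ker Q=\ker M^\top$, the space $(\ker M)^\perp$ is invariant. Define, over complex vectors,

$$\psi=\inf\{\|(M-i\omega)Z\|:\ \omega\in\mathbb R,\ Z\perp\ker M,\ \|Z\|=1\}.$$

Wei's theorem [16] states that an m-accretive operator with this resolvent bound satisfies $\|e^{-tM}\|\le e^{\pi/2-t\psi}$. We apply it on $(\ker M)^\perp$. Conversely, $\|e^{-t(M-i\omega)}Z-Z\|\le t\|(M-i\omega)Z\|$. Therefore

$$1/(2\psi)\le t_{1/2}\le3/\psi. \tag{8}$$

We also use the following bound [17]. An $a\times b$ standard Gaussian matrix has largest singular value at most $\sqrt a+\sqrt b+s$. For $a\ge b$, its smallest singular value is at least $\sqrt a-\sqrt b-s$. Each statement fails with probability at most $e^{-s^2/2}$.

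Rescale time so that $\rho=1$, and then replace $\sigma$ by $\min(\sigma,1)$. Put $\ell=\log m$ and $\eta=(k+\ell)/m\le2$.

Let $\omega_l\ge\sigma/\sqrt e$ be the positive singular values of $\tilde B$, with left singular vectors $\phi_l$. Lemma 6 applies to $\theta_l=\log\omega_l^2$. Given $u$, the vectors $c_l=\sqrt{m/k}\,G\phi_l$ are independent $N(0,\mathrm{Id}/k)$. For a set $J$ of indices, let $G_J$ have columns $G\phi_l$, $l\in J$.

**Step 1: frequency windows.** Let $R=\lceil2e^2m\eta\rceil$. With probability at least $1-\frac1{2m}$, all of the following hold:

- $\|G\|\le4$;
- every interval of length $\eta$ contains at most $R$ of the $\theta_l$;
- $\|G_J\|\le K\sqrt\eta$ for the set $J$ of indices in any such interval.

The second statement follows from (5). The others follow from the Gaussian bound and a union bound over runs of consecutive indices. Call this event $\mathcal E$.

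**Step 2: every window is observable.** For $\theta\in\mathbb R$, put $d_l(\theta)=\frac mk|\theta_l-\theta|$ and $J_0(\theta)=\{l:|\theta_l-\theta|\le\eta\}$. We claim that on $\mathcal E$, outside an event of probability $p/2$,

$$
\Big(\sum_ld_l^2a_l^2\Big)^{1/2}+\Big\|\sum_la_lc_l\Big\|\ge\delta:=c\,(p/m)^{1/k}\ell^{-3/2} \tag{9}
$$

for all $\theta$ and all real unit vectors $a$ supported on $J_0(\theta)$. Let $K_0$ be a large absolute constant.

*Case $k\ge K_0\ell$.* Put $c_0=1/(16e^2)$. By (5) and the Gaussian bound, the following hold outside probability $\frac1{2m}$. Every set $\{l:d_l(\theta)\le c_0\}$ has at most $k/4$ elements. Every run of at most $k/4$ consecutive $c_l$ has smallest singular value at least $1/4$.

Split $a=a'+a''$, with $a'$ the part on $\{d_l\le c_0\}$. The first term of (9) is at least $c_0\|a''\|$. On $\mathcal E$, the second is at least $\|a'\|/4-K\|a''\|$. Their sum is thus bounded below by a constant.

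*Case $k<K_0\ell$.* Here $R\le K\ell$. Suppose that $\mathcal E$ holds and (9) fails at $(\theta,a)$. At least $3/4$ of the squared norm of $a$ lies on indices with $d_l\le2\delta$. One such index $l$ has $a_l^2\ge1/(4R)$.

For every $\theta'$ within $\delta k/m$ of $\theta$, the left side of (9) is at most $2\delta$. Also $d_l(\theta')\le3\delta$, and $d_j(\theta')\le3\ell$ on the support of $a$. For almost every such $\theta'$, define

$$S_l=\mathrm{Id}+\sum_{j\ne l:\ d_j\le3\ell}c_jc_j^\top/d_j^2 .$$

The ridge regression identity, with sums over the same indices, gives

$$c_l^\top S_l^{-1}c_l=\min_b\Big\{\Big\|c_l+\sum_jb_jc_j\Big\|^2+\sum_jd_j^2b_j^2\Big\}\le\delta_1^2,\qquad\delta_1=4\sqrt R\,\delta,$$

by the choice $b_j=a_j/a_l$. The failure probability is consequently at most

$$\frac m{2\delta k}\int_{\mathbb R}\sum_l\Pr\big(d_l\le3\delta,\ c_l^\top S_l^{-1}c_l\le\delta_1^2\big)\,d\theta'. \tag{10}$$

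Condition on $u$ and on all $c_j$ with $j\ne l$. The Gaussian density is at most $(k/2\pi)^{k/2}$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$. The ellipsoid in (10) therefore has probability at most $(\sqrt e\,\delta_1)^k\sqrt{\det S_l}$. Since probabilities are at most one, we may raise this bound to the power $\beta=1-\frac1{2\ell}$.

By Cauchy–Binet,

$$\det S_l=\sum_{|J|\le k}\det\big[\langle c_j,c_{j'}\rangle\big]_{j,j'\in J}\prod_{j\in J}d_j^{-2},$$

where $J$ ranges over subsets of the indices in $S_l$. Each Gram determinant has mean at most one, by Hadamard's inequality. Subadditivity and Jensen's inequality give

$$\mathbb E\big[(\det S_l)^{\beta/2}\mid u\big]\le\sum_{|J|\le k}\prod_{j\in J}d_j^{-\beta}.$$

Since $\int_0^{3\ell}s^{-\beta}ds\le2e\ell$, Lemma 6 bounds (10) by

$$\frac m{2\delta k}(\sqrt e\,\delta_1)^{\beta k}\cdot6k\delta\sum_{j=0}^k\frac{(4ek\ell)^j}{j!}\le3m\,(\sqrt e\,\delta_1)^{\beta k}(4e^2\ell)^k .$$

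This is at most $p/2$ when $\sqrt e\,\delta_1\le X^{1/\beta}$, where $X=(p/6m)^{1/k}/(4e^2\ell)$. Since $X\ge m^{-K}$ and $1/\beta-1\le1/\ell$, we have $X^{1/\beta}\ge cX$. So a small enough constant in (9) suffices.

**Step 3: the resolvent bound.** Assume $\mathcal E$ and (9). Let $Z=(x,y,w)\perp\ker M$ be a unit vector in the rescaled coordinates. Write $f=(M-i\omega)Z$ and $\|f\|=\sigma^2\varepsilon$. We show that

$$\varepsilon\ge c\,\delta^2k/(m\ell^2). \tag{11}$$

We may assume that $\omega\ge0$ and that $\varepsilon/\eta$ is below a small constant. Put $\xi=Gy-w$. Then $\|\xi\|^2=\operatorname{Re}\langle f,Z\rangle\le\sigma^2\varepsilon$, and

$$\tilde B^\top y-i\omega x=f_x,\qquad-\tilde Bx-i\omega y=f_y-G^\top\xi,\qquad-\xi-i\omega w=f_w. \tag{12}$$

Each of $\|\xi\|$, $\|\tilde B^\top y\|$ and $\|\tilde Bx\|$ is at most $5\|MZ\|$. Let $x_0,y_0$ be the projections of $x,y$ onto $\ker\tilde B$ and $\ker\tilde B^\top$. Then $Z$ is within $K\|MZ\|/\sigma$ of $(x_0,y_0,Gy_0)\in\ker M$. Hence $\|MZ\|\ge c\sigma$, and so $\omega\ge c\sigma$. The last equation of (12) now gives

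$$\|w\|+\|Gy\|\le K\sqrt\varepsilon .$$

Put $\theta=\log\omega^2$. Let $z_l=(x_l,y_l)$ be the component of $Z$ in the $l$th singular plane. On this plane, $\Omega-i\omega$ has smallest singular value $|\omega_l-\omega|\ge c\sigma\min(1,|\theta_l-\theta|)$. Thus (12) gives, for every index set $J$,

$$\Big(\sum_{l\in J}\min(1,|\theta_l-\theta|)^2\|z_l\|^2\Big)^{1/2}\le K\big(\varepsilon+\|G_J\|\sqrt\varepsilon\big). \tag{13}$$

For $1\le j\le1/\eta$, let $J_j=\{l:j\eta<|\theta_l-\theta|\le(j+1)\eta\}$. By (13) and Step 1,

$$\|z_{J_j}\|\le K\sqrt{\varepsilon/\eta}\,/j,\qquad\|Gy_{J_j}\|\le K\sqrt\varepsilon/j .$$

The remaining modes outside $J_0=J_0(\theta)$, including the zero modes, have frequencies at distance at least $c\sigma$ from $\omega$. By (12), their total norm is at most $K\sqrt\varepsilon$.

Summing these bounds gives $\|z_{J_0}\|\ge1/2$ and $\|Gy_{J_0}\|\le K\ell\sqrt\varepsilon$. On $J_0$ we have $\omega_l\le e\omega$, so the first equation of (12) yields $\|y_{J_0}\|\ge c$. Finally, (13) and $\eta m/k\le2\ell$ give

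$$\Big(\sum_{J_0}d_l^2|y_l|^2\Big)^{1/2}+\Big\|\sum_{J_0}y_lc_l\Big\|\le K\frac mk\sqrt{\eta\varepsilon}+K\ell\sqrt{\frac{m\varepsilon}k}\le K\ell\sqrt{\frac{m\varepsilon}k}.$$

Apply (9) to the larger of the real and imaginary parts of $y_{J_0}$. This proves (11). Hence $\psi\ge c\sigma^2\frac km(p/m)^{2/k}\ell^{-5}$. Using (8) and undoing the time scaling gives (3). ∎

### D. Proof of Theorem 4

We construct a random $B$, independent of the design, for which each fixed design has $\psi\le K_\kappa km^{-1-2/k}$ with probability at least $0.9$. Fubini's theorem and (8) then give the result.

For any nonzero $B$ with $\|B\|\le1$, we have $\psi\le\kappa$. To see this, take $Z\in\ker Q$ whose $z$-part is a unit vector orthogonal to the zero modes. Then $\|MZ\|\le\kappa$, and $Z$ is at distance at least one from $\ker M$. We may therefore assume that $km^{-1-2/k}$ is below a small constant depending on $\kappa$. In particular, $m\ge2k$.

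**Step 1: the instance.** Choose $N=\lfloor m/(2k)\rfloor$ disjoint blocks, each with $2k$ primal and $2k$ dual coordinates. Let

$$B=\sum_{j=1}^N\sigma_j\,b_ja_j^\top .$$

Here $a_j$ and $b_j$ are uniform unit vectors on the primal and dual coordinates of block $j$, $\sigma_j$ is uniform on $[1/2,1]$, and all are independent.

Since $T$ is diagonal, $\tilde B$ has unit singular vectors $\chi_j\propto T_x^{-1/2}a_j$ and $\phi_j\propto T_y^{-1/2}b_j$. Given all the $a_j,b_j$, its singular values $\omega_j\in[\frac1{2\kappa},\kappa]$ are independent, with densities at most $2\kappa$.

**Step 2: one mode is weakly coupled.** Put $W=\mathrm{Id}+QQ^\top$ and $\hat Q=W^{-1/2}Q$. Then $\|\hat Q\|_F^2\le k$. The primal columns of $\hat Q$ have rank at most $k_x$, and its dual columns have rank at most $k_y$. Define

$$\varepsilon_j=\|\hat Q\chi_j\|^2+\|\hat Q\phi_j\|^2,\qquad\delta=3(24/N)^{1/k},\qquad\varepsilon=20\kappa^2\delta^2/N .$$

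Then $\varepsilon\le K_\kappa km^{-1-2/k}$, so we may assume $\varepsilon\le1/2$. We claim that $\min_j\varepsilon_j\le\varepsilon$ with probability at least $0.95$.

Call a block *light* if its columns of $\hat Q$ have squared Frobenius norm at most $2k/N$. At least half of the blocks are light. A light block has $\mathbb E\varepsilon_j\le\kappa^2/N$. If $\delta>1$, the claim follows from Markov's inequality.

Suppose $\delta\le1$. If $A$ has $2k$ columns and rank at most $k'\le k$, and $a$ is a uniform unit vector, then

$$\Pr\big(\|Aa\|^2\le3\delta^2\|A\|_F^2/k\big)\ge\tfrac12(\delta/3)^{k'} .$$

Indeed, write $a$ as a normalized Gaussian vector in a right singular basis of $A$. Its first $k'$ Gaussian coordinates lie in $[-\delta,\delta]$ with probability at least $(\delta/3)^{k'}$. Independently, its last $k$ have squared norm at least $k/3$ with probability at least $1/2$.

Apply this to the primal and dual columns of a light block, multiplied by $T^{-1/2}$. We get $\varepsilon_j\le6\kappa^2\delta^2/N$ with probability at least $\frac14(\delta/3)^{k}=6/N$. The blocks are independent, so all light blocks fail with probability at most $e^{-3}<0.05$. This proves the claim.

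**Step 3: the other modes rarely compensate.** Choose $j$ with $\varepsilon_j\le\varepsilon$, using only the vectors $a_l,b_l$. Condition on everything except $\sigma_j$. Split the state space into the plane spanned by $\chi_j,\phi_j$ and its orthogonal complement. Accordingly, write $\Omega=\Omega_1\oplus\Omega_2$ and $Q=[Q_1,Q_2]$.

For $\operatorname{Re}s>0$, the Schur complement formula shows that the compression of $(s+M)^{-1}$ to the plane is $(s+\Omega_1+Y(s))^{-1}$, where

$$Y(s)=Q_1^\top\big[\mathrm{Id}+Q_2(s+\Omega_2)^{-1}Q_2^\top\big]^{-1}Q_1 .$$

This $2\times2$ function is analytic, has positive semidefinite Hermitian part, and does not depend on $\sigma_j$. At $s=1$, the Hermitian part of the bracket is at least

$$\frac{\mathrm{Id}+Q_2Q_2^\top}{1+\kappa^2}=\frac{W-Q_1Q_1^\top}{1+\kappa^2}\succeq\frac W{2(1+\kappa^2)} .$$

Hence $\|Y(1)\|\le2(1+\kappa^2)\varepsilon$.

For a unit vector $a\in\mathbb C^2$, put $f=a^*Ya$. Then $|f|^{1/2}\le\sqrt2\operatorname{Re}\sqrt f$. The nonnegative harmonic function $\operatorname{Re}\sqrt f$ dominates its Poisson integral from the line $\operatorname{Re}s=\varepsilon$. Evaluating at $s=1$ gives Kolmogorov's estimate

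$$\int_0^\kappa|f(\varepsilon+i\omega)|^{1/2}d\omega\le K_\kappa\sqrt\varepsilon .$$

By polarization, the same holds with $\|Y\|$ in place of $|f|$. Since $\omega_j$ has bounded density, Markov's inequality gives $\|Y(s)\|\le K_\kappa\varepsilon$ at $s=\varepsilon+i\omega_j$, with conditional probability at least $0.95$.

The matrix $i\omega_j+\Omega_1$ is singular, so on this event $\|(s+M)^{-1}\|\ge1/(K_\kappa\varepsilon)$. On $\ker M$, the resolvent has norm $1/|s|\le2\kappa$. For small $\varepsilon$, the large norm is therefore attained on $(\ker M)^\perp$. This gives $\psi\le K_\kappa\varepsilon$, with total probability at least $0.9$. ∎

### E. Proof of Theorem 5

Fix a design for which the conclusion of Theorem 2 holds, and change coordinates so that $T=\mathrm{Id}$. Write $Z^j=(z^j,w^j)$, and let $\mathcal F$ be the monotone Lipschitz field of the augmented function. For an equilibrium $Z^*$ and a problem-dependent constant $K'$,

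$$\mathbb E\big[\|Z^{j+1}-Z^*\|^2\mid\text{past}\big]\le(1+K'\alpha_j^2)\|Z^j-Z^*\|^2+K'\alpha_j^2 .$$

By the almost supermartingale theorem [18], $(Z^j)$ is almost surely bounded. Consequently, the series

$$\sum_j\alpha_j\zeta^j,\qquad\sum_j\alpha_j\langle\zeta^j,z^j\rangle,\qquad\sum_j\alpha_j^2\|\zeta^j\|^2$$

converge almost surely. Fix such a sample path, and extend $\zeta^j$ by zeros in the $w$-coordinates.

Let $X(t)$ be the trajectory of (1) started at a cluster point of $(Z^j)$. It is bounded and Lipschitz. By monotonicity, every feasible $Z$ satisfies $\frac d{dt}\|Z-X\|^2\le2\langle\mathcal F(Z),Z-X\rangle$.

For $j\ge j_0$, put $X_j=X(\alpha_{j_0}+\dots+\alpha_{j-1})$. Integrate the last inequality over one step with $Z=Z^j$, and use the nonexpansiveness of the projection. The terms containing $\mathcal F$ cancel to first order, leaving

$$\|Z^{j+1}-X_{j+1}\|^2\le\|Z^j-X_j\|^2-2\alpha_j\langle\zeta^j,Z^j-X_{j+1}\rangle+K''\alpha_j^2(1+\|\zeta^j\|^2),$$

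where $K''$ depends on the sample path but not on $j$ or $j_0$.

Sum over a time window of fixed length $t$. By summation by parts and the convergence of the three series, the total error tends to zero as $j_0\to\infty$. Let $j_0$ run through a subsequence with $Z^{j_0}\to X(0)$. It follows that $X(t)$ is a cluster point for every $t$. So is the equilibrium $X(\infty)$ given by Theorem 2.

Finally, apply the same inequality to the constant trajectory $X(\infty)$. The errors are now partial tails of convergent series, so they vanish uniformly in the window length. Hence $Z^j\to X(\infty)$. ∎
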